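# THE COST OF CHOOSING A SELECTION CORRECTION WITHOUT EVALUATION LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selection records identify the positive distribution from biased positive and unlabeled data, but fitted corrections must still be compared without an unbiased sample of positives. We determine how well this can be done. Consider $k\to\infty$ types, a fixed number of bounded candidate weights, a class prior bounded below, and selection probabilities that vary arbitrarily in a known range with ratio $\kappa>1$. We seek a candidate whose total variation error is at most a factor times that of the best candidate, plus an arbitrarily small constant.

If the samples grow but remain $o(k/\log k)$, the optimal factor is exactly $1+2\kappa$. If the unlabeled sample is much larger than $k/\log k$, and there are $k^{\beta_L}$ labeled positives and $k^{\beta_V}$ records with $0<\beta_L\le\beta_V<1$, it is exactly

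$$1+2\coth^2\!\big(D\operatorname{artanh}\kappa^{-1/2}\big),\qquad D=\lceil\beta_L/(1-\beta_V)\rceil .$$

The factor thus descends in steps toward the value 3 known for unbiased samples. We also obtain the exact factors for rules that may return new weights, and show that minimizing a held out classification loss guarantees no finite factor.

## 1 INTRODUCTION

Positive and unlabeled (PU) generation aims at the distribution $P_+$ of a class, given some labeled members and a sample from the population. When verification favors certain objects, the labeled members misrepresent $P_+$. Anonymous (2026) removes this bias with selection records, which tell whether an object was sent for verification. The ratio of labeled positives to selected objects, used as a weight on the population, recovers $P_+$. Theorem 2 of that paper bounds the error of a fitted ratio by its excess classification loss.

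A practitioner then holds several fitted weights and must pick one. In the CelebA study of that paper, longer training lowers the joint error from 42.10% to 23.27%, yet the held out loss prefers the shortest run in every repetition. Making this choice without evaluation labels is left open.

With an unbiased sample from $P_+$, the answer is classical. One can find a candidate within a factor 3 of the best in total variation, or a new distribution within a factor 2, and both constants are optimal (Yatracos, 1985; Chan et al., 2014; Bousquet et al., 2019). Since records identify $P_+$, one might expect them to give the same constants. The obstacle is that selection cancels only type by type. A finite sample must pool types, and within a pool a small error on frequently verified objects can offset a large error on the rest.

We ask how much of this loss is unavoidable, and which of the three samples can reduce it.

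**Contributions.** Theorem 2 below gives the optimal factors for bounded instances in three regimes of sample sizes. When all samples are small relative to the number of types, the constants 3 and 2 become $1+2\kappa$ and $1+\kappa$. Unlabeled data change nothing below the order $k/\log k$. Above it, the factors form a staircase whose heights are values of a Chebyshev extremal problem. Each lower bound uses two candidates and a nearly balanced class, and applies to every rule. Proposition 3 shows that every held out classification loss can incur an error of order $\sqrt{\kappa\,\mathrm{OPT}}$, where $\mathrm{OPT}$ is the best candidate's error. The same example attains the loss bound of Anonymous (2026) within a factor 4.

## 2 SETTING AND APPROXIMATION FACTORS

### 2.1 Population, Records and Candidates

An object has a type $X\in\{1,\dots,k\}$ and a binary class. Let $P$ be the population distribution, $\alpha$ the class prior and $r=\mathrm dP_+/\mathrm dP\le1/\alpha$. Expectations under $P$ and $P_+$ are $\mathbb E$ and $\mathbb E_+$.

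We adopt the observation model of Anonymous (2026). An object of type $x$ is selected with probability $v(x)$ whatever its class, and selected positives are reported at a constant rate. Labeled positives and selected objects then follow

$$P_l=\frac{vr}{\mathbb E_+v}P,\qquad P_A=\frac{v}{\mathbb Ev}P .$$

There are three independent samples. The sample $L$ has $n_L$ draws from $P_l$, and $U$ has $n_U$ draws from $P$. The records $V$ are $n_V$ pairs $(X,A)$ with $X\sim P$ and $A\mid X\sim\mathrm{Bernoulli}(v(X))$.

A weight $a\ge0$ with $\mathbb Ea>0$ defines the target $Q_a=aP/\mathbb Ea$. Candidate weights $a_1,\dots,a_M$ are fixed before the samples are drawn, for example by training on other data. Put

$$\mathrm{OPT}=\min_j\mathrm{TV}(Q_{a_j},P_+).$$

**Assumption 1** (Bounded instances). The constants $M\ge2$, $0<\alpha_0<1/2$ and $0<v_{\min}<v_{\max}\le1$ are known and do not depend on $k$. They satisfy $v_{\min}\le v\le v_{\max}$, $\alpha\ge\alpha_0$, $0\le a_j\le1$ and $\mathbb Ea_j\ge\alpha_0$.

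Nothing else is assumed about $P$, $v$ or $r$. We write $\kappa=v_{\max}/v_{\min}$.

### 2.2 Attainable Factors

A rule sees the candidates and the samples, may randomize, and returns a weight $\widehat a$. It is *proper* if it always returns a candidate. Given sample sizes as functions of $k$, a factor $C$ is *attainable* if, for every $\varepsilon>0$, some sequence of rules satisfies

$$\mathrm{TV}(Q_{\widehat a},P_+)\le C\cdot\mathrm{OPT}+\varepsilon \tag{1}$$

with probability tending to one, uniformly over the instances of Assumption 1. An output with $\mathbb E\widehat a=0$ counts as a failure. The *optimal factor* is the smallest attainable one.

## 3 OPTIMAL FACTORS AND THEIR ATTAINMENT

### 3.1 Error of the Best Rule

For integers $D\ge1$, define

$$\kappa_D=\coth^2\!\big(D\operatorname{artanh}\kappa^{-1/2}\big).$$

Then $\kappa_1=\kappa$, $\kappa_2=(\kappa+1)^2/(4\kappa)$, and $\kappa_D$ decreases to 1.

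**Theorem 2** (Optimal factors). *Under Assumption 1, as $k\to\infty$, the optimal factor is $1+2\kappa_*$ for proper rules and $1+\kappa_*$ for unrestricted rules, with $\kappa_*$ as follows.*

*(i) If $n_L,n_V\to\infty$ and $n_L+n_V+n_U=o(k/\log k)$, then $\kappa_*=\kappa$.*

*(ii) Let $n_L=\lceil k^{\beta_L}\rceil$ and $n_V=\lceil k^{\beta_V}\rceil$ with $0<\beta_L\le\beta_V<1$. If $n_U\log k/k\to\infty$, or if $P$ is known, then*

$$\kappa_*=\kappa_D,\qquad D=\left\lceil\frac{\beta_L}{1-\beta_V}\right\rceil .$$

*(iii) If $n_L=\lceil k^{\beta_L}\rceil$ with $0<\beta_L<1$ and $n_V\log k/k\to\infty$, then $\kappa_*=1$, whatever $n_U$ is.*

*For each smaller factor there is an $\varepsilon>0$ such that, for all large $k$, every rule of the corresponding kind violates (1) with probability at least $0.49$ on some instance.*

Appendix B proves attainment and Appendix C proves the lower bounds.

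The integer $D$ counts coincidences. Under uniform $P$, about $n_L(n_V/k)^j$ labeled positives share their type with $j$ records. This number diverges exactly when $j\le D-1$. The unlabeled sample is needed to interpret these coincidences, since a type may recur because it is often selected or because it is common.

### 3.2 Recalibrated Weights

Partition the types into finitely many cells on which all candidates are nearly constant. Let $F$ be a polynomial of degree $D$ with $F(0)=0$ and $1\le F\le\kappa_D$ on $[v_{\min},v_{\max}]$. On a cell $S$, set

$$\widetilde r=\frac{\mathbb E[F(v)\,r\,\mathbf 1_S]}{\mathbb E[F(v)\,\mathbf 1_S]}. \tag{2}$$

For $D=1$, this is the selected reference ratio of Anonymous (2026) computed on cells, up to scale. For larger $D$, it is the ratio that a more even selection rule, proportional to $F(v)$, would have produced.

Up to rounding, the distance from $Q_{\widetilde r}$ to any candidate is at most $\kappa_D$ times that candidate's true error. The unrestricted rule returns an estimate of $\widetilde r$, and the proper rule returns the nearest candidate. Coincidences of order at most $D$ estimate (2) up to a common scale, even when most types never appear in $L$ or $V$.

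### 3.3 Indistinguishable Populations

The lower bounds put the selection probabilities at the $D+1$ extremal points of $F$. At the minima, the positive distribution agrees with one candidate. A few types at the maxima deviate strongly in the opposite direction. Their frequencies make every visible coincidence equally likely whichever candidate is the good one. In regime (i), a small mass of unusually common types also masks all coincidences up to order $\log k$.

## 4 EXAMPLES

### 4.1 RQ1: How Much Do Larger Samples Help?

The biased CelebA and strong MNIST designs of Anonymous (2026) have selection ratios 16 and 9. Table 1 evaluates regime (ii) at these ratios.

**Table 1:** Optimal proper factor with $n_L=n_V=\lceil k^\beta\rceil$ and $n_U\log k/k\to\infty$. If $n_U=o(k/\log k)$, the first column applies for every $\beta<1$.

| $\beta$ | $(0,\frac12]$ | $(\frac12,\frac23]$ | $(\frac23,\frac34]$ | $(\frac34,\frac45]$ | $\to1$ |
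|---|---|---|---|---|---|
| $\kappa=16$ | 33 | 10.03 | 5.81 | 4.37 | 3 |
| $\kappa=9$ | 19 | 6.56 | 4.31 | 3.57 | 3 |

When the number of types dwarfs all samples, as it does for images, a guarantee better than the first column requires further assumptions or further information.

### 4.2 RQ2: Would Another Held Out Loss Suffice?

A classification loss scores a normalized weight $w$ by

$$\mathcal L(w)=\int\ell_1(w)\,\mathrm dP_l+\int\ell_0(w)\,\mathrm dP_A,$$

where $\ell_0$ and $\ell_1$ are arbitrary real functions on $(0,\infty)$.

**Proposition 3** (Held out losses). *For every classification loss and every $\kappa>1$, there are finite populations with two candidates and arbitrarily small $\mathrm{OPT}>0$ on which a candidate of smallest population loss has error at least $\frac12\sqrt{\kappa\,\mathrm{OPT}}$. This minimizer is unique unless $\ell_1(1/2)=\ell_1(3/2)$.*

The failure persists with unlimited validation data, whereas the rule of Section 3.2 has error linear in $\mathrm{OPT}$. Appendix D gives the example.

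## 5 RELATED WORK

**PU learning and validation.** Kato et al. (2023) use exposure records for classification, and Anonymous (2026) uses them for generation. Wang et al. (2026) study model selection for PU classifiers. Our question concerns the guarantee available to any rule when all candidates are imperfect.

**Hypothesis selection.** The factor 3 comes from minimum distance estimation (Yatracos, 1985; Devroye & Lugosi, 2001), and the latter book also documents the failure of likelihood for this task. Chan et al. (2014) and Bousquet et al. (2019) settle the optimal constants. Recent work treats running time (Kale et al., 2026) and general integral probability metrics (Aiyer et al., 2026). These results sample the target itself. We know of no published determination of the total variation factors under selection bias.

**Misspecification under shift.** Amortila et al. (2024) show that least squares amplifies misspecification by a density ratio, using a predictor whose errors sit where training data are scarce. Proposition 3 uses the same placement of errors and covers all classification losses at once. Partitions built from candidates also appear in the value function selection method of Xie & Jiang (2021).

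**Polynomial methods.** Our lower bounds use Poisson moment matching (Raskhodnikova et al., 2009) and the Chebyshev constructions behind $k/\log k$ thresholds (Wu & Yang, 2019). Our estimate of inverse masses is related to the smoothed estimators of Orlitsky et al. (2016). Kong & Valiant (2018) trade polynomial degree against a sublinear sample size when estimating explained variance. Here the degree determines an exact approximation constant.

## 6 CONCLUSION

Records identify the positive distribution, but for bounded instances with arbitrary selection they validate less well than an unbiased sample. With small samples, the optimal proper factor is $1+2\kappa$. Given enough unlabeled data, it falls by an explicit step each time one more record can coincide with a labeled positive.

**Limitations.** The factors are asymptotic and worst case, for a fixed number of candidates, so they do not diagnose a particular CelebA run. We do not treat $n_U$ of exact order $k/\log k$, the case $\beta_L>\beta_V$ in regime (ii), or the best dependence on $\varepsilon$. The lower bounds use overlapping classes.

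## REFERENCES

S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.

Anonymous. Correcting selection bias in positive and unlabeled generation with selection records. Submission to ICLR 2027, 2026.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

S. Chan, I. Diakonikolas, R. Servedio, and X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. *NeurIPS*, 2014.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

S. Kale, A. Shaeiri, and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

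M. Kato, S. Wu, K. Kureishi, and S. Yasui. Automatic debiased learning from positive, unlabeled, and exposure data. arXiv:2303.04797, 2023.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

W. Wang, D.-D. Wu, M. Li, J. Zhang, G. Niu, and M. Sugiyama. Accessible, realistic, and fair evaluation of positive-unlabeled learning algorithms. *ICLR*, 2026.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

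T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## A NOTATION AND TOOLS

The symbol $\mathsf E$ denotes expectation over samples or auxiliary randomness. Constants in $O(\cdot)$ and $\lesssim$ depend only on the constants of Assumption 1 and on $\beta_L,\beta_V$, unless a subscript adds a parameter. A signed measure $\nu$ has positive and negative parts $\nu^\pm$ and total variation mass $\|\nu\|$.

**Lemma A.1** (Chebyshev polynomial and nodes). *Let $0<a<b$, let $D\ge1$ be an integer, and put $\tau=\cosh(2D\operatorname{artanh}\sqrt{a/b})$.*

*(a) Some polynomial $F$ of degree $D$ has $F(0)=0$ and $1\le F\le(\tau+1)/(\tau-1)$ on $[a,b]$.*

*(b) There are nodes $a=z_0<\dots<z_D=b$ and numbers $c_i$ of sign $(-1)^i$ such that $\sum_ic_if(z_i)=f(0)$ for every polynomial $f$ of degree at most $D$. Moreover,*

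$$c_0\ge1,\qquad\sum_{i\text{ even}}|c_i|=\frac{\tau+1}2,\qquad\sum_{i\text{ odd}}|c_i|=\frac{\tau-1}2 .$$

*For $[a,b]=[v_{\min},v_{\max}]$, we have $(\tau+1)/(\tau-1)=\kappa_D$.*

*Proof.* Let $T(z)=T_D((a+b-2z)/(b-a))$, where $T_D$ is the Chebyshev polynomial. Then $T(0)=\tau$, $|T|\le1$ on $[a,b]$, and $T(z_i)=(-1)^i$ at $D+1$ increasing points from $a$ to $b$. Take $F=(\tau-T)/(\tau-1)$.

Lagrange interpolation at zero gives $c_i=\prod_{j\ne i}z_j/(z_j-z_i)$, which shows the signs and $c_0\ge1$. Taking $f=1$ and $f=T$ gives $\sum c_i=1$ and $\sum|c_i|=\tau$. The last claim is the identity $(\cosh2x+1)/(\cosh2x-1)=\coth^2x$. □

**Lemma A.2** (Normalization). *Let $Q$ be a probability measure and $\mu$ a finite nonzero nonnegative measure. If both parts of $\mu-Q$ have mass at most $t$, then $\mathrm{TV}(\mu/\|\mu\|,Q)\le t$.*

*Proof.* If $\|\mu\|\ge1$, then $(\mu/\|\mu\|-Q)^+\le(\mu-Q)^+$. Otherwise the same inequality holds for the negative parts. □

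**Lemma A.3** (Poisson mixtures). *Draw a bounded nonnegative vector $\lambda$ from $\Lambda_+$ or $\Lambda_-$, and then independent Poisson counts with means $\lambda_i$. The two laws of the counts have total variation distance at most*

$$\frac12\sum_b\frac{2^{|b|}}{b!}\left|\int\lambda^b\,\mathrm d(\Lambda_+-\Lambda_-)\right|,$$

*where $b$ ranges over multi-indices.*

*Proof.* Given $\lambda$, the count vector $n$ has probability $\sum_{b\ge n}(-1)^{|b-n|}\lambda^b/\{n!(b-n)!\}$. Integrate, take absolute values, and use $\sum_{n\le b}1/\{n!(b-n)!\}=2^{|b|}/b!$. □

## B ATTAINING THE FACTORS

Take $F$ from Lemma A.1 on $[v_{\min},v_{\max}]$. For a set $S$ of types, put

$$G(S)=\frac{\mathbb E[F(v)r\mathbf 1_S]}{\mathbb E_+v},\qquad H(S)=\mathbb E[F(v)\mathbf 1_S].$$

An estimate is *consistent* if its error tends to zero in probability, uniformly over instances and over nonrandom sets $S$.

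### B.1 From Cell Estimates to a Rule

**Proposition B.1** (Recalibration). *If $n_V\to\infty$ and $G(S),H(S)$ have consistent estimates, then $1+\kappa_D$ is attainable, and $1+2\kappa_D$ is attainable by proper rules.*

*Proof.* Round each candidate up to a multiple of $1/J$. This moves its target by at most $1/(J\alpha_0)$ in TV, which a large fixed integer $J$ absorbs into $\varepsilon$. We may therefore assume that the candidates are constant on each of at most $(J+1)^M$ cells. Ignore cells of zero mass.

Let $r_j=a_j/\mathbb Ea_j$ and $e_j=\mathrm{TV}(Q_{a_j},P_+)=\mathbb E(r-r_j)_\pm$. On a cell $S$, the weight (2) satisfies

$$\widetilde r-r_j=\frac{\mathbb E[F(v)(r-r_j)\mathbf 1_S]}{H(S)}.$$

Since $H(S)\ge P(S)$ and $0\le F(v)\le\kappa_D$, summing over cells gives $\mathbb E(\widetilde r-r_j)_\pm\le\kappa_De_j$. By Lemma A.2,

$$\mathrm{TV}(Q_{\widetilde r},Q_{a_j})\le\kappa_De_j\qquad\text{for every }j.$$

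Thus $Q_{\widetilde r}$ has error at most $(1+\kappa_D)\mathrm{OPT}$. The candidate nearest to $Q_{\widetilde r}$ lies within $2\kappa_D\mathrm{OPT}$ of the best candidate, so its error is at most $(1+2\kappa_D)\mathrm{OPT}$.

It remains to insert estimates. On each cell, $G/H=\widetilde r/\mathbb E_+v$ lies in $[0,1/(\alpha_0v_{\min})]$. Let $\widehat a$ be $\widehat G/\widehat H$ clipped to this interval, or zero if $\widehat H\le0$. For any fixed $t>0$, this is consistent on cells of mass at least $t$. The remaining cells have total mass at most $t(J+1)^M$. Hence $\mathbb E|\widehat a-G/H|\to0$ in probability.

Also $\mathbb E(G/H)\ge\mathbb E\widetilde r\ge1/\kappa_D$, so $\mathrm{TV}(Q_{\widehat a},Q_{\widetilde r})\to0$ in probability. All weights involved are bounded and constant on cells, and their means are bounded below with probability tending to one. Replacing $P$ by the cell frequencies in $V$ therefore estimates each $\mathrm{TV}(Q_{\widehat a},Q_{a_j})$ consistently. The proper rule minimizes these estimates. □

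For $D=1$, we have $F(v)=v/v_{\min}$. Then $v_{\min}G(S)=P_l(S)$ and $v_{\min}H(S)=\Pr(X\in S,A=1)$, so empirical frequencies are consistent. This proves attainment in regime (i), with sample sizes that need not depend on $k$.

### B.2 Estimation from Coincidences

**Proposition B.2** (Consistent moments). *In regime (ii), $G(S)$ and $H(S)$ have consistent estimates.*

*Proof.* Since $F(0)=0$, it suffices to estimate

$$\sum_{x\in S}\mu_xv(x)^j,\qquad0\le j\le D-1, \tag{B.1}$$

for $\mu_x=P_l(x)$ and for $\mu_x=P(x)v(x)$. In both cases, $\mu_x\lesssim P(x)$ and $\sum_x\mu_x\le1$.

If $P$ is known, simulate $k$ unlabeled draws. Otherwise discard draws so that $n_U\le k$. The definition of $D$ gives

$$\gamma:=\tfrac14\{\beta_L-(D-1)(1-\beta_V)\}>0.$$

Put $m=\lfloor\gamma\log k/(D\log4)\rfloor$, so that $4^{mD}\le k^\gamma$.

*The estimator.* Take batches of independent Poisson sizes: one from $L$ with mean $n_L/2$, $D$ from $V$ with mean $n_V'=n_V/(2D)$ each, and $D-1$ from $U$ with mean $n_U'=n_U/(2D)$ each. The samples suffice with probability tending to one, so we may analyze the untruncated batches.

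Let $N_x\sim\mathrm{Poi}(n'\mu_x)$ count type $x$ in the batch from $L$, or among the selected objects of one batch from $V$. Here $n'\gtrsim n_L$ is the mean size of that batch. The other batches give counts

$$R_{ix}\sim\mathrm{Poi}(n_V'P(x)v(x)),\qquad K_{ix}\sim\mathrm{Poi}(\lambda_x),\qquad\lambda_x=n_U'P(x),$$

for $1\le i\le D-1$. All these counts are independent. Define

$$\varphi(t)=\frac{1-(-1)^{t+1}\binom m{t+1}}{t+1},\qquad\widehat v_{ix}=\frac{n_U'}{n_V'}R_{ix}\varphi(K_{ix}),\qquad W_x=\prod_{i=1}^j\widehat v_{ix}.$$

Estimate (B.1) by $\sum_{x\in S}N_xW_x/n'$.

*Bias.* For $K\sim\mathrm{Poi}(\lambda)$, shifting the summation index gives

$$\lambda\,\mathsf E\varphi(K)=1-\rho(\lambda),\qquad\rho(\lambda)=e^{-\lambda}\sum_{t=0}^m\binom mt\frac{(-\lambda)^t}{t!}.$$

The sum is the Laguerre polynomial of degree $m$. Its integral representation (Szegő, 1975, Section 5.4) states that

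$$\rho(\lambda)=\mathsf E\,J_0\big(2\sqrt{\lambda\Gamma}\big),\qquad\Gamma\sim\mathrm{Gamma}(m+1,1).$$

The Bessel function $J_0$ is bounded by one in absolute value and vanishes at infinity.

Fix $t>0$. On types with $P(x)\ge t/k$, we have $m\lambda_x\to\infty$ uniformly, because $n_U\log k/k\to\infty$. Since $\Gamma/m\to1$ in probability, $\rho(\lambda_x)\to0$ uniformly on these types. The other types have total mass at most $t$. Thus $\sum_xP(x)|\rho(\lambda_x)|\to0$. As $\mathsf EW_x=v(x)^j\{1-\rho(\lambda_x)\}^j$, the bias tends to zero.

*Variance.* The variance equals

$$\sum_{x\in S}\Big\{\frac{\mu_x}{n'}\mathsf EW_x^2+\mu_x^2\operatorname{Var}W_x\Big\}\lesssim\frac{\max_x\mathsf EW_x^2}{n_L}+\max_xP(x)\operatorname{Var}W_x. \tag{B.2}$$

We have $|\varphi(t)|\le2^{m+1}/(t+1)$ and $\mathsf E(K+1)^{-2}\le\min\{1,2/\lambda^2\}$. For $P(x)>0$, these give

$$\mathsf E\widehat v_{ix}^2\le4^{m+1}\Big(1+\frac1{n_V'P(x)}\Big)\min\{\lambda_x^2,2\}\lesssim4^m\Big(1+\min\Big\{\frac k{n_V},\frac1{n_VP(x)}\Big\}\Big),$$

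where the last step uses $\min\{\lambda^2,2\}\le2\lambda$ and $n_U\le k$. The first term of (B.2) is therefore

$$O\big((4^mk/n_V)^{D-1}/n_L\big)=O(k^{-3\gamma}).$$

For the second term, consider three ranges of $P(x)$.

- If $P(x)\le1/n_V$, the same bound applies because $n_V\ge n_L$.
- If $1/n_V<P(x)\le n_V^{-1/2}$, the term is $O(4^{mD}n_V^{-1/2})=O(k^{-\gamma})$, because $\beta_V\ge4\gamma$.
- If $P(x)>n_V^{-1/2}$, write $\widehat v_{ix}$ as the product of $R_{ix}/(n_V'P(x))$ and $\lambda_x\varphi(K_{ix})$. The first factor has mean $v(x)$ and variance $o(1)$. The second has mean $1+o(1)$. For large $k$, we have $\lambda_x\ge k^{1/3}\ge2m$. Since $\varphi(t)=1/(t+1)$ for $t\ge m$, the second factor has second moment at most
$$\lambda_x^2\,\mathsf E(K_{ix}+1)^{-2}+4^{m+1}\lambda_x^2\Pr(K_{ix}<m)\le1+\frac3{\lambda_x}+4^{m+1}\lambda_x^2e^{-\lambda_x/8}=1+o(1).$$
Hence $\operatorname{Var}W_x\to0$ uniformly in this range.

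Both bias and variance vanish uniformly. □

Propositions B.1 and B.2 prove attainment in regime (ii). In regime (iii), use half of the records as unlabeled draws. Regime (ii) then applies for every $\beta_V\in[\beta_L,1)$. Since $\kappa_D\to1$ as $\beta_V\to1$ and $\mathrm{OPT}\le1$, the factors 3 and 2 are attainable.

## C LOWER BOUNDS

Fix a small $h>0$ and then let $k\to\infty$. Constants in $O(\cdot)$ do not depend on $h$. Write $\langle f\rangle=k^{-1}\sum_xf(x)$.

### C.1 Reduction to Testing

Each type receives a triple $(p,v,y)$ with $p\ge1$, $v\in[v_{\min},v_{\max}]$ and $y\in[0,2]$. The triples define an instance with $P(x)\propto p_x$, selection probability $v_x$, class posterior $y_x/2$ and complete reporting. Thus $P_+(x)\propto p_xy_x$.

For each of the three samples, put $u_\bullet=4n_\bullet/(v_{\min}k)$. The *counts* of a type are independent Poisson variables with means

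$$u_Lpvy,\qquad u_Vpv,\qquad u_Vp(1-v),\qquad u_Up. \tag{C.1}$$

They represent labeled positives, selected records, unselected records and unlabeled draws. We may assume $n_U\ge\sqrt k$, since a rule can ignore data.

**Proposition C.1** (Separation). *Let $\kappa_*\ge1$ and $q=h/(\kappa_*+h)$. Suppose that for every small $h$ and all large $k$ there are finitely supported laws $\Lambda_s$, $s=\pm1$, of $(p,v,y)$ with the following properties.*

*(a) A draw is either regular or exceptional. A regular draw has $p=1$. It is a spike, $y=1-sh$, with conditional probability $q$, and otherwise has $y=1+sh^2$.*

*(b) Exceptional draws contribute $O(h^4)$ to the mean of $p$, and $p=O_h(\log^2k)$ always.*

*(c) The laws of the counts under $\Lambda_+$ and $\Lambda_-$ are within $\{O(h)+o(1)\}/k$ in TV.*

*Then the lower bounds of Theorem 2 hold with this $\kappa_*$.*

*Proof.* Let $\sigma_x=(-1)^x$. Take the candidates $a_\pm=(1\pm h^2\sigma)/2$, repeated if $M>2$. Under hypothesis $\theta\in\{-1,1\}$, draw the triples independently from $\Lambda_{\theta\sigma_x}$.

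By (a), (b) and Chebyshev's inequality, with probability $1-o(1)$ the fraction of spikes is $q+O(h^4)$, $\langle p\mathbf 1_{\rm exceptional}\rangle=O(h^4)$, and $\langle y\rangle=1+O(h^4)$. The last estimate holds because the regular deviations cancel between the two signs of $\sigma$. Call such an instance typical. For small $h$ it satisfies Assumption 1, since its prior and its candidate means are $1/2+O(h^2)$.

On a typical instance, the densities of $P_+$ and $Q_{a_\pm}$ relative to the uniform law are $y$ and $1\pm h^2\sigma$, up to $O(h^4)$ in $L^1$. With $e=h^2/(2\kappa_*)$,

$$\begin{aligned}\mathrm{TV}(Q_{a_\theta},P_+)&=\tfrac12q(h+h^2)+O(h^4)=e+O(h^3),\\ \mathrm{TV}(Q_{a_{-\theta}},P_+)&=(1-q)h^2+\tfrac12q(h-h^2)+O(h^4)=(1+2\kappa_*)e+O(h^3).\end{aligned}$$

Set $\varepsilon=h^3$. If $C<1+2\kappa_*$ and $h$ is small, a proper output satisfying (1) must be $a_\theta$.

For unrestricted rules, write $\bar f$ for the probability vector proportional to $f$. Suppose that $\mathrm{TV}(Q_{\widehat a},P_+)\le t$, and scale $\widehat a$ so that $\langle p\widehat a\rangle=\langle py\rangle$. Since $p\ge1$,

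$$\langle(\widehat a-y)_\pm\rangle\le\langle p(\widehat a-y)_\pm\rangle\le t\langle py\rangle .$$

Lemma A.2 gives $\mathrm{TV}(\bar{\widehat a},\bar y)\le t\langle py\rangle/\langle y\rangle=t\{1+O(h^4)\}$.

Now take any typical $y$ and $y'$ from opposite hypotheses. At a type regular in both, $|y-y'|$ equals $2h^2$, $h-h^2$ or $2h$ when it is a spike in neither, one or both. Therefore

$$\mathrm{TV}(\bar y,\bar y')\ge(1-2q)h^2+q(h-h^2)-O(h^4)=2(1+\kappa_*)e-O(h^3).$$

If $C<1+\kappa_*$ and $h$ is small, no weight can satisfy (1) for typical instances of both hypotheses. For either kind of rule, a successful output thus determines $\theta$.

On a typical instance, the total counts for $L$, $V$ and $U$ have means at least $2n_L$, $2n_V$ and $2n_U$. With probability $1-o(1)$, ordering them at random and truncating gives samples from the model of Section 2.1. A rule with worst case failure probability $\delta$ therefore yields a test of $\theta$ whose two error probabilities sum to at most $2\delta+o(1)$.

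Types are independent, so by (c) this sum is at least $1-O(h)-o(1)$. For small $h$ and large $k$, we obtain $\delta\ge0.49$. □

### C.2 A Known Population

**Proposition C.2** (Regimes (ii) and (iii)). *The conditions of Proposition C.1 hold with $p\equiv1$, with $\kappa_*=\kappa_D$ in regime (ii) and $\kappa_*=1$ in regime (iii).*

*Proof.* Here $P$ is always uniform. Revealing it adds nothing, and the unlabeled counts can be dropped.

For regime (ii), take the nodes and coefficients of Lemma A.1 on $[v_{\min},v_{\max}]$. Define measures on $(v,y)$ by

$$\Pi_s=\sum_{i\text{ even}}|c_i|\,\delta_{(z_i,\,1+sh^2)}+h\sum_{i\text{ odd}}|c_i|\,\delta_{(z_i,\,1-sh)}. \tag{C.2}$$

The spikes carry a fraction $h/(\kappa_D+h)$ of the mass. At node $i$, the integral of $(y-1)^b$ under $\Pi_+-\Pi_-$ is zero for even $b$, equals $2h^2c_i$ for $b=1$, and is $O(h^4)$ for odd $b\ge3$.

We cancel the higher moments. At each node, solve the Vandermonde system on $y\in\{0,2/D,\dots,2\}$ for a signed measure whose moments in $y-1$ vanish at orders 0 and 1 and equal those of $\Pi_+-\Pi_-$ at orders $2,\dots,D$. Let $\omega$ be the sum of these measures over the nodes. Then $\|\omega\|=O(h^4)$. Put

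$$\Lambda_+=(\Pi_++\omega^-)/Z,\qquad\Lambda_-=(\Pi_-+\omega^+)/Z,$$

where $Z\ge1$ is the common total mass. Declaring draws from $\omega^\pm$ exceptional gives (a) and (b).

The two laws have the same marginal of $v$. Expanding $y^b$ around 1 shows that, for any function $f$ and $1\le b\le D$,

$$\int f(v)y^b\,\mathrm d(\Lambda_+-\Lambda_-)=\frac{2h^2b}Z\sum_ic_if(z_i). \tag{C.3}$$

Consider a monomial $(vy)^{b_1}v^{b_2}(1-v)^{b_3}$. Its integrals under the two laws agree if $b_1=0$. They also agree if $b_1\ge1$ and $|b|\le D$, since then $f$ in (C.3) has degree at most $D$ and vanishes at zero. In all cases, they differ by at most

$$\sum_s\int|y^{b_1}-1|\,\mathrm d\Lambda_s\le2^{b_1}\sum_s\int|y-1|\,\mathrm d\Lambda_s=O(2^{b_1}h).$$

For large $k$, we have $u_L\le u_V\le1$. Lemma A.3 bounds the distance between the count laws by

$$O(h)\,u_Lu_V^D\sum_b\frac{4^{|b|}}{b!}=O(h)\,k^{\beta_L-D(1-\beta_V)-1}=O(h/k),$$

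because $\beta_L\le D(1-\beta_V)$. This is (c).

For regime (iii), use (C.2) with two indices, $z_0=z_1=v_{\max}$ and $(c_0,c_1)=(1,-1)$. The spike fraction is then $h/(1+h)$. Cancel moments through order $D=\lceil\beta_L/(1-\beta_L)\rceil$. Since $v$ is constant, the records can be dropped as well, and the right side of (C.3) vanishes. The same estimate gives $O(hu_L^{D+1})=O(h/k)$. □

### C.3 An Unknown Population

**Proposition C.3** (Regime (i)). *The conditions of Proposition C.1 hold with $\kappa_*=\kappa$.*

*Proof.* Let $\Pi_s$ be (C.2) for $D=1$, normalized to a probability. The difference $\Pi_+-\Pi_-$ integrates $1$, $v$ and $vy$ to zero.

Put $m=\lceil\log k\rceil$ and $p_{\max}=\coth^2(h^2/(2m))=O_h(\log^2k)$. Apply Lemma A.1 with degree $m$ on $[1,p_{\max}]$, so that $\tau=\cosh h^2\le1+h^4$. Call its nodes $p_i$ and its coefficients $d_i$, and set

$$\nu=\sum_{i=0}^m\frac{d_i}{p_i}\delta_{p_i},\qquad\Lambda_s=\frac{\nu^+\otimes\Pi_s+\nu^-\otimes\Pi_{-s}}{\|\nu\|}.$$

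Call a draw regular if $p=p_0=1$. As $d_0>0$, condition (a) holds. Since $\|\nu\|\ge d_0\ge1$, exceptional draws contribute at most $\sum_{i\ge1}|d_i|\le\tau-1\le h^4$ to the mean of $p$. This gives (b).

The difference of the laws is

$$\Lambda_+-\Lambda_-=\frac{\nu\otimes(\Pi_+-\Pi_-)}{\|\nu\|}.$$

A monomial of degree $j$ in the means (C.1) is $p^j$ times a function of $(v,y)$. For $j\le1$, that function is a linear combination of $1$, $v$ and $vy$, so the integral vanishes. For $2\le j\le m$, it vanishes because $\int p^j\,\mathrm d\nu=\sum_id_ip_i^{j-1}=0$.

The four means sum to at most $R=p_{\max}(2u_L+u_V+u_U)$, which is $o(\log k)$ in regime (i). Lemma A.3 bounds the distance between the count laws by

$$\sum_{j>m}\frac{(2R)^j}{j!}\le\sum_{j>m}\Big(\frac{6R}m\Big)^j=o(1/k).$$

This proves (c) and completes the proof of Theorem 2. □

## D HELD OUT CLASSIFICATION LOSSES

*Proof of Proposition 3.* Fix an integer $N\ge2$ and the grid $\{1/2+i/N:0\le i\le N\}$. A type is an ordered pair $(y,z)$ of grid points. It has class posterior $y/2$. The population has two regions.

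- The first has mass $1-q$, spread equally over the $2N$ ordered pairs of adjacent grid points. There $v=v_{\min}$, $w_1=y$ and $w_2=z$.
- The second has mass $q$, split equally between $(1/2,3/2)$ and $(3/2,1/2)$. There $v=v_{\max}$, $w_1=z$ and $w_2=y$.

The candidates are $w_1/2$ and $w_2/2$. Both $y$ and $z$ average to one on each region. Hence $r=y$, the weights $w_1,w_2$ are normalized, and $\mathbb E_+v=\mathbb Ev$. The two candidates have errors $q/2$ and $(1-q)/(2N)$.

The loss is $\mathcal L(w)=\mathbb E[v\{r\ell_1(w)+\ell_0(w)\}]/\mathbb Ev$. Exchanging the true values on the types $(y,z)$ and $(z,y)$ changes the sum of their braces by $(z-y)\{\ell_1(y)-\ell_1(z)\}$. These changes telescope along the grid. With $g=\ell_1(1/2)-\ell_1(3/2)$,

$$\mathcal L(w_1)-\mathcal L(r)=\frac{qv_{\max}g}{2\,\mathbb Ev},\qquad\mathcal L(w_2)-\mathcal L(r)=\frac{(1-q)v_{\min}g}{2N^2\,\mathbb Ev}.$$

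Take $q=1/(\kappa N^2)$ if $g\ge0$ and $q=1/(2\kappa N^2)$ otherwise. Then $\mathcal L(w_2)\le\mathcal L(w_1)$, strictly unless $g=0$. Since $q\le1/4$ and $\kappa\,\mathrm{OPT}\le1/(2N^2)$, the error of $w_2$ is at least

$$\frac3{8N}\ge\frac12\sqrt{\kappa\,\mathrm{OPT}}.$$

Increasing $N$ makes $\mathrm{OPT}$ arbitrarily small. □

**Sharpness of the loss bound.** For ratios bounded by $B$ and excess balanced logistic loss $\Delta$, Anonymous (2026, Theorem 2) bounds the error by

$$2\sqrt{2(1+B)\,\mathbb E_+v\,\Delta/v_{\min}}.$$

In the example, $\mathrm dP_l/\mathrm dP_A=r$ and $B=3/2$. The logistic loss has $\ell_1(w)=\frac12\log(1+1/w)$, so $g=\frac12\log(9/5)$. For $w_2$, the bound equals $\sqrt{10g(1-q)}/N$. Its ratio to the true error is $2\sqrt{10g/(1-q)}<4$, for every $\kappa$ and $N$.
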